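\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\def\a{\alpha}
\def\e{\varepsilon}

\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{definition}[teo]{Definition}

\begin{document}

\title{On $k$-dimensional marginals and the memory of stationary sequences with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0<\a<2$, and let memory be defined by the growth of partial sums. For every $k$ we construct mixing stationary symmetric $\a$-stable sequences which all have the same $k$-dimensional marginals and which realize every long, short and negative memory exponent. Hence, in the class of all stationary symmetric stable sequences, memory is not determined by $\a$-covariance or by any other measure of dependence involving a bounded number of observations.

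We also find what the marginals do determine. For jointly symmetric stable variables of scale at most one, they fix the order of a sum of $n$ terms once this order is above an explicit level $\Delta(n,k)$, equal to $n^{1/\a}$ at $k=\sqrt n$. For $k=n^{\kappa+o(1)}$, $0<\kappa<1$, and sequences which may depend on $n$, we describe all pairs of positive growth exponents compatible with the same marginals. For normalizations growing faster than $\Delta(n,k)$, the marginals also determine the limit law under a tail bound alone (if $\a=1$, we assume $k\ge 20\sqrt n$).
\end{abstract}

\section{Introduction}

One of the main uses of the covariance function of a stationary sequence $X=(X_i)$ is to find the size of the partial sums $S_n=X_1+\dots+X_n$. The covariances determine the variance of $S_n$, and for a centered Gaussian sequence they determine the whole law. Thus the memory of a Gaussian sequence can be read from pairs of observations.

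When the variance is infinite, the natural counterparts of Gaussian sequences are the symmetric $\a$-stable ($S\a S$) ones. Throughout the paper $0<\a<2$. A finite measure $\mu$ on $\R^n$ with finite moment of order $\a$ generates an $S\a S$ vector by the formula
\begin{equation}\label{stable}
E\exp\{\ii(t,X)\}=\exp\Big\{-\int|(t,x)|^\a\mu(dx)\Big\}.
\end{equation}
The scale $\|Z\|_\a$ of an $S\a S$ variable is defined by $Ee^{\ii tZ}=\exp(-|t|^\a\|Z\|_\a^\a)$. The quantity $\|Z\|_\a^{\min(\a,1)}$ satisfies the triangle inequality for jointly $S\a S$ variables, and $\|Z\|_\a^\a$ is additive for independent ones. These facts and the theory of stable integrals can be found in \cite{ST}.

Several substitutes for covariance are in use, among them the covariation and the codifference \cite{ST}. Paulauskas \cite{P} studied the $\a$-covariance $\int s_1s_2\Gamma(ds)$, where $\Gamma$ is the spectral measure of a pair. It was later renamed spectral covariance, see \cite{DP1}. In the same paper he proposed the following classification.

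\begin{definition}\label{def}
Suppose that the finite-dimensional distributions (f.d.d.) of $A_n^{-1}S_{[nt]}$ converge to those of a non-zero stable process, where $A_n=n^{1/\a+\delta}L(n)$ and $L$ is slowly varying. The memory is long if $0<\delta<1-1/\a$, short if $\delta=0$, and negative if $-1/\a<\delta<0$. The limit is required to be a L\'evy motion when $\delta=0$, and a fractional stable motion otherwise. The memory is strongly negative if the scale of $S_n$ stays bounded.
\end{definition}

Section 4 of \cite{P} asks which behavior of the $\a$-covariances produces which memory, and singles out the case of general stationary sequences as difficult. There were reasons to expect a positive answer. Mixing of a stationary stable process is decided by its bivariate laws \cite{Mar,RZ}. Under association, conditions on pairs lead to stable limit theorems \cite{DJ,DP2}. Some more recent definitions of long memory for stable processes also use only pairs \cite{MORS}. If pairs turned out to be insufficient, one could still try triples or quadruples.

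We show that no criterion of this kind exists in the class of stationary $S\a S$ sequences. By the \emph{$k$-marginals} of a random vector, sequence or field we mean the joint laws of all sets of at most $k$ coordinates, however far apart they are. The same term is used for projections of finite signed measures. Theorem \ref{main} gives, for each $k$, one system of $k$-marginals which is shared by mixing $S\a S$ sequences with all the exponents $\delta$ of Definition \ref{def}, and by a sequence with strongly negative memory.

This leads to a quantitative question: how large must $k$ be, compared with $n$, for the $k$-marginals to control $S_n$? For $1\le k\le n$ define $\Delta=\Delta(n,k)$ by
\begin{equation}\label{Delta}
\Delta^\a=\begin{cases} n\,(n/k^2)^{(\a-1)_+}, & k\le\sqrt n,\\ (n/k)^2, & k\ge \sqrt n.\end{cases}
\end{equation}
Let two $S\a S$ vectors in $\R^n$ have the same $k$-marginals and coordinates of scale at most one. Denote their sums by $S_n,S_n'$ and put
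\begin{equation}\label{sigma}
\sigma=\|S_n\|_\a/\Delta,\qquad \sigma'=\|S'_n\|_\a/\Delta .
\end{equation}
Theorem \ref{upper} states that
$$
\min\{(\sigma')^\a,(\sigma')^2\}\le C\big(\sigma^\a+e^{-k^2/(400n)}\big).
$$
In particular, the short memory rate $n^{1/\a}$ is controlled by the $k$-marginals up to times of order $k^2$. Theorem \ref{lower} and Corollary \ref{region} show that the inequality is sharp on the scale of powers of $n$. Theorem \ref{transfer} deals with limit laws and does not assume stability.

Let us describe the closest earlier results. Stationary sequences which are pairwise independent, or $k$-wise independent, and violate the central limit theorem were constructed in \cite{J,BP}. They are not Gaussian, and $\operatorname{Var}S_n$ is still fixed by their marginals. Our examples are jointly stable, so they lie in the very class for which the substitutes of covariance were designed. Marginals may also fail to determine the expectation of a sum of non-integrable variables; see \cite{Si} for $k=1$ and \cite{W} for general $k$. The vectors of Theorem \ref{vector} can have finite moments of any prescribed order below two.

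The tools come from approximation theory and the theory of computation. For events, the role of $k=\sqrt n$ was discovered by Linial and Nisan \cite{LN}. The duality between equal marginals and polynomial approximation is developed in \cite{BIVW}. For $1\le\a<2$, the quantity $\Delta/n$ is the rate found by Heinrich and Novak \cite{H,HN}, up to a logarithm, for computing the mean of a vector from the unit ball of $L_\a^n$ with $k$ quantum queries. Quantum algorithms produce polynomials of low degree \cite{BBC}, and their result suggested our upper bound. The individual devices are credited where they appear. All the estimates we need are proved here.

Section 2 contains the constructions for fixed $k$, Section 3 the positive results, and Section 4 their sharpness. Section 5 discusses what is left open. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\a$. For $x\in\R^n$ we write
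$$
s(x)=\sum_i x_i,\qquad W(x)=\sum_i|x_i|^\a+|s(x)|^\a .
$$

\section{Different memories with the same marginals}

\subsection{Random vectors}

Let $I$ be a uniformly chosen $j$-element subset of $\{1,\dots,N\}$. For sets $F'\subset F$ of sizes $l'$ and $l$ we have $P(I\cap F=F')=(j)_{l'}(N-j)_{l-l'}/(N)_l$, in the notation of falling factorials. Hence, if $\varphi$ depends on at most $d$ coordinates, then for all $x\in\R^N$ and $z\in\R$
\begin{equation}\label{poly}
j\mapsto E\varphi(x+z\one_I),\quad 0\le j\le N,\quad\text{is a polynomial of degree at most } d.
\end{equation}
We need weights which annihilate such polynomials and are close to the second difference $(1,-2,1)$. The use of squares as nodes is taken from \v Spalek \cite{Sp}, who builds on ideas of Buhrman and Szegedy.

\begin{prop}\label{weights}
For integers $d\ge1$ and $m\ge10$ there are real numbers $w_j$, $0\le j\le 3md^2$, such that $\sum_j w_jP(j)=0$ for every polynomial $P$ of degree at most $d+1$, and
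\begin{equation}\label{w}
w_0=1,\quad -4\le w_1\le-2,\quad 1\le w_2\le2,\quad
\sum_{j\ge3}|w_j|j^\gamma\le C_0m^{\gamma-2}\quad(0\le\gamma\le3).
\end{equation}
Here $C_0$ is an absolute constant.
\end{prop}

{\it Proof of Proposition \ref{weights}.} Let $J=\{2,3\}\cup\{1^2,2^2,\dots,d^2\}$ and
$$
Q(t)=\prod_{a\in J}\Big(1-\frac t{ma}\Big),\qquad \Omega(t)=t(t-1)(t-2)Q(t).
$$
Put $w_j=2/\Omega'(j)$ at the $d+5$ roots of $\Omega$, and $w_j=0$ elsewhere. Then $\sum w_jP(j)$ is a multiple of a divided difference of order $d+4$, so it vanishes. We have $w_0=1$, $w_1=-2/Q(1)$ and $w_2=1/Q(2)$. Since $\sum_{a\in J}1/a<5/2$, both $Q(1)$ and $Q(2)$ lie in $[1/2,1]$.

For $j=ma$, $a\in J$, we have $|\Omega'(j)|=(j-1)(j-2)\prod_{a'\ne a}|1-a/a'|$. If $a=l^2$, then
$$
\prod_{1\le i\le d,\ i\ne l}\Big|1-\frac{l^2}{i^2}\Big|=\frac{(d+l)!\,(d-l)!}{2(d!)^2}\ge\frac12,
$$
and $|1-a/2|\,|1-a/3|$ is at least an absolute constant times $a^2$. If $a=2$ or $a=3$, the product over the squares is at least $\prod_{i=1}^\infty|1-a/i^2|>0$. In all cases $|w_{ma}|$ is at most an absolute constant times $m^{-2}a^{-4}$. Finally, $\sum_{a\in J}a^{\gamma-4}<5/2$. \halmos

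If second moments are finite, the relation $X_1+\dots+X_N=0$ is decided by the bivariate laws. The next theorem shows that with moments of any lower order it is not decided even by marginals of dimension $c\sqrt N$.

\begin{teo}\label{vector}
There is an integer $m=m(\a)$ with the following property. For every $k\ge1$ and $N=3mk^2$ there are finite measures $\mu,\mu'$ on $\Z^N$ with the same $k$-marginals such that
$$
\mu\{s\ne0\}=0,\qquad \int|s|^\a d\mu'\ge1,\qquad \int W\,d(\mu+\mu')\le C.
$$
\end{teo}

{\it Proof of Theorem \ref{vector}.} Let $\gamma=\max(1,\a)$. Since $\gamma<2$, we can choose $m\ge10$ with $3C_0m^{\gamma-2}\le1/2$. Take the weights of Proposition \ref{weights} with $d=k$.

Let $T_j$ be the Markov operator on measures which moves $x$ to $x-s(x)\one_I$, where $I$ is a uniform $j$-element subset. This move multiplies $s(x)$ by $1-j$. So $T_0$ is the identity, and $T_1$ moves every point to the hyperplane $s=0$. By (\ref{poly}), the signed measure $\sum_jw_jT_j\nu$ has zero $k$-marginals for every finite measure $\nu$. For $j\ge1$,
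\begin{equation}\label{growth}
W(x-s(x)\one_I)\le2\sum_i|x_i|^\a+\big(2j+(j-1)^\a\big)|s(x)|^\a\le3j^\gamma W(x).
\end{equation}

Write $w_j=w_j^+-w_j^-$ and put $T_-=\sum_{j\ge3}w_j^-T_j$. By (\ref{w}), (\ref{growth}) and the choice of $m$, this operator multiplies both the total mass and the integral of $W$ by at most $1/2$. Let $\nu_0$ be the unit mass at $(1,0,\dots,0)$ and let $\nu=\sum_{r\ge0}T_-^r\nu_0$. Then $\nu$ is finite, $\int Wd\nu\le4$, and $\nu-T_-\nu=\nu_0$. Define
$$
\mu=|w_1|T_1\nu,\qquad \mu'=\nu_0+\sum_{j\ge2}w_j^+T_j\nu .
$$
Since $w_1<0<w_2$, we get $\mu'-\mu=\sum_jw_jT_j\nu$, so the $k$-marginals agree. The measure $\mu$ is carried by $\{s=0\}$, and $\mu'\ge\nu_0$. The last bound follows from (\ref{w}) and (\ref{growth}). \halmos

\subsection{Random processes}

The exponents $H=1/\a+\delta$ of Definition \ref{def} form the set
$$
\HH=\big(0,\max(1,1/\a)\big)\cup\{1/\a\}.
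$$
For $H\in\HH$, $u\in\R$ and $z>0$ put
$$
f_H(u,z)=\begin{cases}
c_H\,u^{H-1/\a}\one\{u>0,\ z<1\}, & H<1\ \text{ or }\ H=1/\a,\\
c_H\,z^{H-2/\a}\one\{0<u<z\}, & 1\le H<1/\a,
\end{cases}
$$
and let
$$
Y_H(t)=\iint\big(f_H(t-u,z)-f_H(-u,z)\big)\mathsf M(du,dz),\qquad t\in\R .
$$
Here $\mathsf M$ is an $S\a S$ random measure with Lebesgue control measure, and $c_H>0$ is chosen so that $\|Y_H(1)\|_\a=1$. The process $Y_H$ is $H$-self-similar with stationary increments. It is the L\'evy motion if $H=1/\a$, and a linear fractional stable motion for the other $H<1$. In the range $1\le H<1/\a$ there is no linear fractional stable motion, and $Y_H$ is Takenaka's process \cite{T}. By dominated convergence, the integrand of $Y_H(t)$ is continuous in $L^\a$ as a function of $H$ at every $H\notin\{1,1/\a\}$.

\begin{teo}\label{main}
For every $k\ge1$ there are mixing stationary $S\a S$ sequences $X^H$, $H\in\HH\cup\{0\}$, which all have the same $k$-marginals and whose partial sums $S_n^H$ behave as follows.

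(i) For each $H\in\HH$ there is a slowly varying function $L_H$ such that the f.d.d.\ of $S^H_{[nt]}/(n^HL_H(n))$, $t\ge0$, converge to those of $Y_H$.

(ii) $\sup_n\|S_n^0\|_\a<\infty$.
\end{teo}

{\it Proof of Theorem \ref{main}.} Take $N,\mu,\mu'$ from Theorem \ref{vector}. We shall spread each increment $\xi_j^q=Y_q(j+1)-Y_q(j)$ over $N$ consecutive times, with coefficients governed by $\mu$ or by $\mu'$. In the first case the increment cancels in the partial sums, and in the second it does not.

For $q\in\HH$ and $\nu\in\{\mu,\mu'\}$ let $\mathsf M_l$, $l\in\Z$, be i.i.d.\ $S\a S$ random measures on $[0,1)\times(0,\infty)\times\Z^N$ with control measure $du\,dz\,\nu(dx)$. Define
$$
h(Nj+r;u,z,x)=\big(f_q(j+1-u,z)-f_q(j-u,z)\big)x_r,\qquad j\in\Z,\ 1\le r\le N,
$$
$$
Z_i^{q,\nu}=\sum_{l\in\Z}\int h(i-l;\cdot)\,d\mathsf M_l .
$$
Write $l=Nl'+p$ with $0\le p<N$, and combine the sum over $l'$ with the integral over $u$. For finitely supported $(\theta_i)$ this gives
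\begin{equation}\label{tensor}
\Big\|\sum_i\theta_iZ_i^{q,\nu}\Big\|_\a^\a
=\sum_{p=0}^{N-1}\int\Big\|\sum_j\sum_{r=1}^N\theta_{p+Nj+r}\,x_r\,\xi_j^q\Big\|_\a^\a\nu(dx).
\end{equation}
In particular, $\|Z_0^{q,\nu}\|_\a^\a=\int\sum_r|x_r|^\a d\nu\le C$, so the series converges. If at most $k$ of the $\theta_i$ are non-zero, each integrand in (\ref{tensor}) depends on at most $k$ coordinates of $x$. Hence $Z^{q,\mu}$ and $Z^{q,\mu'}$ have the same $k$-marginals.

Let $\DD$ be a countable dense subset of $\HH$ containing $\HH\cap\{1,1/\a\}$. Choose $a_q>0$ with $\sum_{q\in\DD}a_q=1$, and define, with independent summands,
$$
X^H=\sum_{q\in\DD,\ q\le H}a_q^{1/\a}Z^{q,\mu'}+\sum_{q\in\DD,\ q>H}a_q^{1/\a}Z^{q,\mu}.
$$
The $k$-marginals of $X^H$ do not depend on $H$. Each $X^H$ is a measurable shift-equivariant function of an i.i.d.\ sequence indexed by $l$, so it is stationary and mixing.

Now let $\theta$ be the indicator of $\{1,\dots,[nt]\}$. The blocks $\{p+Nj+1,\dots,p+Nj+N\}$ contained in this set are those with $0\le j<j_0$, where $|j_0-nt/N|\le2$. At most two other blocks meet the set. So the random variable on the right of (\ref{tensor}) equals
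$$
s(x)Y_q(nt/N)+R,\qquad \|R\|_\a^\a\le C(\a,N)W(x),
$$
uniformly in $n,t,p,q$. The main term vanishes $\mu$-almost everywhere. Summing over $q$ with the weights $a_q$ proves (ii).

For $H\in\HH$ and real $v>0$ put
$$
A(v)^\a=N\int|s|^\a d\mu'\sum_{q\in\DD,\ q\le H}a_q(v/N)^{\a q}.
$$
Then $A(v)\to\infty$. Let $\pi_v$ be the probability measure on $\DD\cap(0,H]$ with masses proportional to the terms of this sum. Fix finitely many real $b_l$ and $t_l\ge0$. The estimate of $R$, the triangle inequality and self-similarity give
\begin{equation}\label{mixture}
\Big\|A(n)^{-1}\sum_lb_lS^H_{[nt_l]}\Big\|_\a^\a=\int\Big\|\sum_lb_lY_q(t_l)\Big\|_\a^\a\pi_n(dq)+o(1),
\end{equation}
where the integrand is bounded in $q$.

If $H\in\DD$, then $\pi_v\{H\}\to1$ by dominated convergence. If $H\notin\DD$, then for every $\e>0$ the set $\DD$ meets $(H-\e/2,H)$, so $\pi_v\{q\le H-\e\}=O(v^{-\a\e/2})$. In this case the integrand is continuous at $H$. In both cases (\ref{mixture}) tends to $\|\sum_lb_lY_H(t_l)\|_\a^\a$. Finally, for $\lambda>0$,
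$$
A(\lambda v)^\a/A(v)^\a=\int\lambda^{\a q}\pi_v(dq)\to\lambda^{\a H},
$$
so $L_H(v)=v^{-H}A(v)$ is slowly varying. \halmos

For $k\ge2$ all these sequences have exactly the same $\a$-covariance and codifference at every lag, and the same covariation when it is defined. This also holds for every other functional of the bivariate laws.

\subsection{Random fields}

Following \cite{P}, a stationary field on $\Z^2$ has directional $(\delta_1,\delta_2)$-memory if its sums over $[1,n_1]\times[1,n_2]$, divided by $\prod_{i=1,2}n_i^{1/\a+\delta_i}L_i(n_i)$ with slowly varying $L_i$, converge to a non-degenerate stable law as $\min(n_1,n_2)\to\infty$.

\begin{cor}\label{fields}
For every $k$ there are stationary $S\a S$ fields on $\Z^2$ which have the same $k$-marginals and realize all directional memories with $1/\a+\delta_i\in\HH$, $i=1,2$.
\end{cor}

{\it Proof of Corollary \ref{fields}.} Represent $X_i^H$ as the stable integral of a function $g_i^H$, with control measure $m_H$. Let $X_{i,j}$ be the stable integral of $g_i^{H_1}\otimes g_j^{H_2}$, with control measure $m_{H_1}\otimes m_{H_2}$. By Fubini's theorem,
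$$
\Big\|\sum_{i,j}\theta_{i,j}X_{i,j}\Big\|_\a^\a=\int\Big\|\sum_i\Big(\sum_j\theta_{i,j}g_j^{H_2}(e)\Big)X_i^{H_1}\Big\|_\a^\a m_{H_2}(de).
$$
So the field is stationary in the first index, and its $k$-marginals do not depend on $H_1$. The same argument applies to the second index. The sum over a rectangle has scale $\|S_{n_1}^{H_1}\|_\a\|S_{n_2}^{H_2}\|_\a$, and Theorem \ref{main} finishes the proof. \halmos

\section{What the marginals determine}

\subsection{Functions of low degree}

We say that a function of $n$ variables has \emph{degree at most $l$} if it is a finite sum of bounded Borel functions, each depending on at most $l$ variables. The degree of a product is at most the sum of the degrees. The $k$-marginals determine the expectation of every function of degree at most $k$.

On $\mathbb C^n$ we use the inner product $\langle a,b\rangle=n^{-1}\sum a_i\overline{b_i}$ and the corresponding norm $|\cdot|$. For an integer $d\ge1$ and $y\in[-d,d]^n$ put
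$$
\zeta=\zeta(y)=\frac dn\sum_iy_i,\qquad \var(y)=|y|^2-\zeta^2/d^2 .
$$
Thus $\var(y)$ is the empirical variance of the coordinates. We also use the polynomial $r_l$ of degree $l-1$ defined by $r_l(\sin^2\theta)=\sin^2(l\theta)/(l\sin\theta)^2$. On $[0,1]$ it satisfies
\begin{equation}\label{fejer}
r_l(0)=1,\qquad 0\le r_l(t)\le\min\{1,(l^2t)^{-1}\},\qquad r_l(t)\ge\tfrac14\ \text{ if }\ l^2t\le\tfrac14 .
\end{equation}
The last bound follows from $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$.

The unitary operator in the next proof and its approximate fixed vector are due to Kothari and O'Donnell \cite{KO}.

\begin{prop}\label{tests}
There are functions $\Psi_1,\Psi_2,\Psi_3$ on $[-d,d]^n$ of degree at most $3d$ such that

(a) $|\Psi_1|\le1$, and $|\Psi_1-e^{-2\ii\zeta}|\le(2+6|\zeta|)|y|$ if $|y|\le1$;

(b) $(1-2|y|-2|\zeta|)_+^2\le\Psi_2\le1$ and $\zeta^2\Psi_2\le1+|y|^2$;

(c) $0\le\Psi_3\le\min(\zeta^2,2)$, and $\Psi_3\ge\zeta^2/16$ if $|y|\le1/8$ and $|\zeta|\le1/8$.
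\end{prop}

{\it Proof of Proposition \ref{tests}.} Let $u=(1,\dots,1)$, $v=u+\ii y$ and $t=\zeta/d$, so that $|t|\le|y|$ and $|v|^2=1+|y|^2$. Let $U$ be the unitary operator which first multiplies the $j$th coordinate by $(1-\ii y_j)/(1+\ii y_j)$, for every $j$, and then applies the reflection $a\mapsto2\langle a,u\rangle u-a$. By induction, each coordinate of $U^lu$ has degree at most $l$. Direct calculation gives
\begin{equation}\label{Uv}
Uv=v-2\ii tu .
\end{equation}
Define $w=d^{-1}\sum_{l=0}^{d-1}U^lu$ and
$$
\Psi_1=\langle U^du,u\rangle,\qquad \Psi_2=|w|^2,\qquad \Psi_3=\zeta^2\,\Psi_2\,r_d(|y|^2/d^2).
$$
All three have degree at most $3d$.

By (\ref{Uv}), $Uv-e^{-2\ii t}v=(1-2\ii t-e^{-2\ii t})v+2\ii t(v-u)$. For $|y|\le1$ the norm of this vector is at most $2t^2|v|+2|t||y|\le6|t||y|$. Iterating, we get $|U^dv-e^{-2\ii\zeta}v|\le6|\zeta||y|$. Since $|v-u|=|y|$, this proves (a).

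Also by (\ref{Uv}), $|U^lu-u|\le2|y|+2|\zeta|$ for $l\le d$, and $U^dv-v=-2\ii\zeta w$. Hence $1-2|y|-2|\zeta|\le|w|\le1$ and $|\zeta||w|\le|v|$, which is (b). Part (c) follows from (b) and (\ref{fejer}). \halmos

We now apply these functions to random vectors satisfying
\begin{equation}\label{tail}
P(|X_i|>t)\le Kt^{-\a},\qquad t>0,\ 1\le i\le n .
\end{equation}
As in \cite{HN}, the large coordinates are treated separately. The polynomial used for this has prescribed zeros at the first integers and is small at the others, as in approximate inclusion--exclusion \cite{KLS}. Let $\chi(t)=\max(-n,\min(t,n))$.

\begin{prop}\label{trunc}
Let $X,X'$ be random vectors in $\R^n$ with the same $k$-marginals, $k\le n$, which satisfy (\ref{tail}). Suppose that
\begin{equation}\label{cases}
k\ge20\sqrt n,\qquad\text{or}\qquad \a>1\ \text{ and }\ k\ge6 .
\end{equation}
Let $A>0$, $d=[k/6]$, $M=[k^2/(400n)]$ and $\eta=(\Delta/A)^\a$. There are a Borel map $y:\R^n\to[-d,d]^n$ and a Borel set $G$ such that
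\begin{align}
P(X\notin G)+E\var(y(X))&\le C\eta,\label{t1}\\
E\big|\chi(\zeta(y(X)))-\chi(s(X)/A)\big|&\le Ce^{-M}\eta,\label{t2}
\end{align}
the same bounds hold for $X'$, and for every $\Psi$ of degree at most $3d$
\begin{equation}\label{t3}
\big|E\Psi(y(X))\one_G(X)-E\Psi(y(X'))\one_G(X')\big|\le Ce^{-M}\eta\sup|\Psi| .
\end{equation}
Here $C$ depends only on $\a$ and $K$.
\end{prop}

{\it Proof of Proposition \ref{trunc}.} For a level $T>0$ write $x_i^\circ=x_i\one\{|x_i|\le T\}$. By (\ref{tail}), $E(X_i^\circ)^2\le CT^{2-\a}$. If $\a>1$, also $E|X_i-X_i^\circ|\le CT^{1-\a}$.

First let $k<20\sqrt n$, so that $\a>1$ and $M=0$. Take $T=Ad^2/n$, $y_i=nx_i^\circ/(dA)$ and $G=\R^n$. Then $|y_i|\le d$. The left sides of (\ref{t1}) and (\ref{t2}) are at most $Cd^2T^{-\a}=Cn^\a d^{2-2\a}A^{-\a}\le C\eta$. The left side of (\ref{t3}) is zero.

Now let $k\ge20\sqrt n$. Then $k\ge400$, $1\le M\le n$, and $d^2\ge k^2/49\ge3n$. Take $T=A$, $B=B(x)=\{i:|x_i|>A\}$ and $G=\{\#B\le M\}$. For a set of indices $I$ put
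$$
y_i^I(x)=\frac{nx_i^\circ}{dA}+\frac2d\,\chi\Big(\frac1{2A}\sum_{j\in I}x_j\Big),
$$
and let $y(x)=y^{B(x)}(x)$. We have $|y_i^I|\le3n/d\le d$. The second term does not depend on $i$, so $E\var(y(X))\le C(n/d)^2A^{-\a}$. Also $P(X\notin G)\le KnA^{-\a}/(M+1)$. This proves (\ref{t1}).

If $|\sum_{j\in B}x_j|\le2nA$, then $\zeta(y(x))=s(x)/A$. Otherwise these two numbers have the same sign and moduli at least $n$, because $|s(x^\circ)|\le nA$. So the left side of (\ref{t2}) is zero.

To prove (\ref{t3}), assume $|\Psi|\le1$. Let $l=\lceil4\sqrt{n/M}\,\rceil\le5\sqrt{n/M}$ and define
$$
q(j)=r_l(j/n)^{2M}\prod_{i=1}^M\Big(1-\frac ji\Big),\qquad
F(x)=\sum_{\#I\le M}\one\{I\subset B\}\,q(\#(B\setminus I))\,\Psi(y^I(x)).
$$
The function $\one\{I\subset B\}\Psi(y^I)$ has degree at most $M+3d$, and $\#(B\setminus I)$ has degree at most one. Hence $F$ has degree at most $3d+2Ml\le k/2+10\sqrt{nM}\le k$, and $EF(X)=EF(X')$.

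If $x\in G$, only the term $I=B$ survives, and $F(x)=\Psi(y(x))$. Let $b=\#B>M$. A non-zero term has $j=b-\#I>M$, hence $j\ge b/2$. By (\ref{fejer}),
$$
|q(j)|\le\binom{j-1}{M}\Big(\frac n{l^2j}\Big)^{2M}\le\Big(\frac{eb}M\Big)^M\Big(\frac{2n}{l^2b}\Big)^{2M}.
$$
There are at most $(eb/M)^M$ such terms, so $|F(x)|\le(2en/(l^2M))^{2M}\le(e/8)^{2M}\le e^{-M}$. Thus $|F-\Psi(y)\one_G|\le e^{-M}\one_{G^c}$, and (\ref{t3}) follows from (\ref{t1}). \halmos

\subsection{The scale of a stable sum}

\begin{teo}\label{upper}
Let $1\le k\le n$, and let $X,X'$ be $S\a S$ vectors in $\R^n$ with the same $k$-marginals and with $\|X_i\|_\a\le1$ for all $i$. Then, in the notation (\ref{sigma}),
\begin{equation}\label{ineq}
\min\{(\sigma')^\a,(\sigma')^2\}\le C\big(\sigma^\a+e^{-k^2/(400n)}\big).
\end{equation}
\end{teo}

{\it Proof of Theorem \ref{upper}.} If (\ref{cases}) fails, the triangle inequality gives $\sigma'\le C$, while the exponential is at least $e^{-1}$. So we assume (\ref{cases}) and $\sigma'>0$. Condition (\ref{tail}) holds with $K=K(\a)$. We apply Proposition \ref{trunc} with $A=R\Delta\max(1,\sigma')$, where $R=R(\a)$ will be chosen below. Note that $\eta\le R^{-\a}$.

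The function $\min(1,t^2)$ is Lipschitz and depends only on $\chi(t)$. Proposition \ref{tests}(c) and (\ref{t2}) give
\begin{equation}\label{up}
E\Psi_3(y(X))\le2E\min(1,S_n^2/A^2)+Ce^{-M}\eta\le C\eta(\sigma^\a+e^{-M}).
\end{equation}

The function $g(t)=t^2(1-16|t|)_+$ has the same two properties. On the event
$$
\mathcal G=\{X'\in G,\ \var(y(X'))\le2^{-8}\}
$$
the inequality $|\zeta|\le1/16$ implies $|y|\le1/8$, so $16\Psi_3\ge g(\zeta)$ there. Using (\ref{t2}) again, we get
$$
16E\Psi_3(y(X'))\one_G(X')\ge Eg(S_n'/A)\one_{\mathcal G}-Ce^{-M}\eta .
$$
Let $Z$ be $S\a S$ with scale one. Choose $c_1>0$ with $P(|Z|<c_1)\le1/8$. Choose $R$ so large that $P(|Z|>R/32)\le1/8$ and, by (\ref{t1}), $P(\mathcal G)\ge3/4$. With probability at least $1/2$, the event $\mathcal G$ occurs and $c_1\|S_n'\|_\a\le|S_n'|\le A/32$. Therefore
$$
Eg(S_n'/A)\one_{\mathcal G}\ge\frac{c_1^2}4\,\frac{\|S_n'\|_\a^2}{A^2}
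=\frac{c_1^2}4R^{\a-2}\,\eta\,\min\{(\sigma')^\a,(\sigma')^2\}.
$$
We compare this with (\ref{up}) by means of (\ref{t3}) and divide by $\eta$. \halmos

\begin{cor}\label{horizon}
Let $X,X'$ be stationary $S\a S$ sequences with the same $k$-marginals and $\|X_0\|_\a\le1$. Suppose that $\|S_n\|_\a\ge bn^{1/\a+\delta}$ for all $n$, where $b>0$ and $1/\a+\delta\in\HH$. Put $\a_\delta=\a$ if $\delta\le0$, and $\a_\delta=\a/(\a-1)$ if $\delta>0$. Then
$$
C^{-1}\le\|S_n'\|_\a/\|S_n\|_\a\le C\qquad\text{for}\quad n\le c(\a,\delta,b)\,k^{2/(1-\a_\delta\delta)} .
$$
\end{cor}

{\it Proof of Corollary \ref{horizon}.} For $n\le k$ the two scales are equal. For $n>k$, inequality (\ref{ineq}), used in both directions, shows that $\sigma$ and $\sigma'$ are comparable as soon as $\sigma$ exceeds a constant depending on $\a$. We always have $\Delta^\a\le(n/k)^2$, and for $\a>1$ also $\Delta^\a\le n(n/k^2)^{\a-1}$. The first bound for $\delta\le0$ and the second for $\delta>0$ show that $\sigma$ is large enough in the stated range. \halmos

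\subsection{Limit laws for heavy-tailed sums}

The next theorem needs neither stability nor stationarity.

\begin{teo}\label{transfer}
For each $n$ let $S_n,S_n'$ be the sums of the coordinates of two random vectors in $\R^n$ with the same $k_n$-marginals, $1\le k_n\le n$. Assume (\ref{tail}) with $K$ independent of $n$. If $\a=1$, assume also $k_n\ge20\sqrt n$ for large $n$. If $A_n/\Delta(n,k_n)\to\infty$ and $S_n/A_n$ converges in law to $Y$, then so does $S_n'/A_n$.
\end{teo}

{\it Proof of Theorem \ref{transfer}.} We may argue along subsequences. If $\a>1$ and $k_n$ is bounded, then $E|S_n|\le Cn=o(A_n)$. If $\a<1$ and $k_n<20\sqrt n$, then $E\min(1,|S_n|/A_n)\le CnA_n^{-\a}\to0$. The same bounds hold for $S_n'$, so in these cases both limits are zero.

In the remaining case (\ref{cases}) holds and $d\to\infty$. Apply Proposition \ref{trunc} with $A=RA_n$, where $R>0$ is fixed. Then $\eta\to0$, and $\var(y)\to0$ in probability for both vectors. By (\ref{t1}) and (\ref{t3}),
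\begin{equation}\label{same}
E\Psi_j(y(X))-E\Psi_j(y(X'))\to0,\qquad j=1,2 .
\end{equation}
Since $S_n/A$ is tight, (\ref{t2}) and the identity $|y|^2=\var(y)+\zeta^2/d^2$ give
\begin{equation}\label{prob}
\zeta(y(X))-S_n/A\to0,\qquad |y(X)|\to0\qquad\text{in probability.}
\end{equation}

We first show that $S_n'/A_n$ is tight. By Proposition \ref{tests}(b), (\ref{same}) and (\ref{prob}),
$$
\liminf E\Psi_2(y(X'))\ge E(1-2|Y|/R)_+^2=:1-\e(R),
$$
and $\e(R)\to0$ as $R\to\infty$. If $|\zeta|\ge3$, $\var(y)\le1$ and $d\ge2$, then $\Psi_2\le2/9+1/4<1/2$. Together with (\ref{t2}), this gives $\limsup P(|S_n'|\ge4RA_n)\le2\e(R)$.

Hence (\ref{prob}) holds for $X'$ too, for every $R$. Take $R=2/t$ with $t>0$. Proposition \ref{tests}(a) and (\ref{same}) yield $Ee^{-\ii tS_n/A_n}-Ee^{-\ii tS_n'/A_n}\to0$. \halmos

Multiplication of the coordinates by bounded deterministic weights preserves the equality of marginals and the form of (\ref{tail}). So, by the Cram\'er--Wold device, the theorem also transfers convergence of the f.d.d.\ of $S_{[nt]}/A_n$, $0\le t\le1$.

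\section{Sharpness of the bounds}

By a \emph{$k$-pair} we mean two stationary $S\a S$ sequences with the same $k$-marginals and $\|X_0\|_\a\le1$. The pairs in this section may depend on $n$.

\begin{teo}\label{lower}
There is $c=c(\a)>0$ such that the following holds.

(i) If $1\le k\le c\sqrt n$, there is a $k$-pair with $\sigma=0$ and $\sigma'\ge c$.

(ii) If $\sqrt n\le k<n$ and $e^{-k^2/n}\le\e\le1$, there is a $k$-pair with $\sigma^\a\le\e^2$ and $\sigma'\ge c\e$.
\end{teo}

{\it Proof of Theorem \ref{lower}.} Let $\nu,\nu'$ be finite measures on $\R^n$ with the same $k$-marginals and $\int\sum_i|x_i|^\a d\nu\le V$. Average them over cyclic shifts, multiply by $n/V$, form the vectors (\ref{stable}), and extend these periodically. We obtain a $k$-pair with
\begin{equation}\label{reduce}
\|S_n\|_\a^\a=\frac nV\int|s|^\a d\nu,\qquad \|S_n'\|_\a^\a=\frac nV\int|s|^\a d\nu' .
\end{equation}

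(i) If $c$ is small, the dimension $N$ in Theorem \ref{vector} is at most $n$. Let $h=[n/N]$ if $\a>1$, and $h=1$ otherwise. Let $\nu,\nu'$ be the images of $\mu,\mu'$ under the map which repeats a vector $h$ times and fills the remaining places with zeros. We can take $V=Ch$. Then $S_n=0$ and $\|S_n'\|_\a^\a\ge C^{-1}nh^{\a-1}$, which is of order $\Delta^\a$.

\smallskip
(ii) \emph{Step 1: a signed measure on $\R^L$ with zero $(L-1)$-marginals.} Let $L\ge2$, and let $p$ be the probability density proportional to $(\sin(z/4)/z)^4$. It is even, bounded and has finite variance. Its characteristic function is non-negative and vanishes outside $[-1,1]$. By Fourier inversion, its convolution powers satisfy $p_L(t)\le p_L(0)$ for all $t$, and $p_L(t)\ge p_L(0)/2$ for $|t|\le1$. By the local limit theorem, $p_{L-1}(0)\le Cp_L(0)$.

Define a measure $\Pi_t$ on the hyperplane $\{z\in\R^L:s(z)=t\}$ by
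$$
\Pi_t(dz)=p_L(0)^{-1}p(z_1)\cdots p(z_L)\,dz_1\cdots dz_{L-1},\qquad z_L=t-z_1-\dots-z_{L-1}.
$$
It is invariant under permutations of the coordinates. Its mass is at most $1$, and at least $1/2$ if $|t|\le1$. Moreover,
\begin{equation}\label{moment}
\int|z_i|^\a\Pi_t(dz)=p_L(0)^{-1}\int|z|^\a p(z)p_{L-1}(t-z)\,dz\le C .
\end{equation}

Let $\tau_0$ have masses $1/2,-1,1/2$ at the points $-\e,0,\e$. Fix a real even Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. Put $\rho=\tau_0*\psi$ and $\tau(dt)=\tau_0(dt)-\rho(t)dt$. Taylor's formula gives
\begin{equation}\label{rho}
|\rho(t)|\le C\e^2(1+|t|)^{-4},
\end{equation}
and $\tau*p=0$ by taking Fourier transforms. Let $\lambda=\int\Pi_t\,\tau(dt)$. Since $\tau*p=0$, the measure $\lambda$ annihilates every bounded Borel function which does not depend on $z_L$. By symmetry its $(L-1)$-marginals are zero. By (\ref{moment}), $\int\sum_i|z_i|^\a d|\lambda|\le CL$.

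\smallskip
\emph{Step 2: passing to $\R^n$.} Fix an integer $m\ge10$ with $\beta:=C_0/m\le e^{-10}$, and put $d=[n/(12mk)]$. Suppose first that $d\ge1$, and let $L=\lceil2k/d\rceil$. Since $d\le k$, we have $2\le L\le3k/d$. Therefore
\begin{equation}\label{L}
k^2/n\le L\le Ck^2/n,
\end{equation}
and $\{1,\dots,n\}$ contains $L$ disjoint blocks of size $3md^2$. All coordinates outside the blocks are set to zero.

On one block let $\mathsf K_j(z)$ be the law of $z\one_I$, where $I$ is a uniform $j$-element subset of the block. For a signed measure $\omega$ on $\R^L$ put $\widetilde\omega=\int\bigotimes_{i=1}^L\mathsf K_1(z_i)\,\omega(dz)$. Thus each $z_i$ is placed at a random position in its block, which changes neither the sum nor the sum of the $\a$th powers of the moduli.

We claim that there is a finite signed measure $\Xi_1$ such that $\widetilde\lambda-\Xi_1$ has zero $k$-marginals and
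\begin{equation}\label{Xi}
\int W\,d|\Xi_1|\le Ce^{-2L}\le C\e^2 .
\end{equation}
The argument is of the kind used in direct product theorems for polynomial approximation, cf.\ \cite{Sh}. Apply Proposition \ref{weights} to $(j-2)P(j)$, where $\deg P\le d$. We get
$$
P(1)=\beta_0P(0)+\sum_{j\ge3}\beta_jP(j),\qquad \beta_j=(j-2)w_j/w_1,
$$
with $\sum_{j\ge3}|\beta_j|\le\beta$ and $\sum_{j\ge3}|\beta_j|j^2\le C_0m$. Put $\mathsf E=\sum_{j\ge3}\beta_j\mathsf K_j$ and $\mathsf F=\mathsf K_1-\mathsf E$. If $\varphi$ depends on at most $d$ coordinates of a block, then by (\ref{poly}) its integral against $\mathsf F(z)$ equals $\beta_0\varphi(0)$, whatever the value of $z$. Expand
$$
\widetilde\lambda=\sum_{J\subset\{1,\dots,L\}}\Lambda_J,\qquad
\Lambda_J=\int\bigotimes_{i\in J}\mathsf E(z_i)\otimes\bigotimes_{i\notin J}\mathsf F(z_i)\,\lambda(dz).
$$

Let $\#J\le L/2$. Since $k\le Ld/2$, any set of $k$ coordinates meets some block $i\notin J$ in at most $d$ points. The integral of a bounded function of these coordinates against the product measure then does not depend on $z_i$. By Step 1, $\Lambda_J$ has zero $k$-marginals. So we take $\Xi_1=\sum_{\#J>L/2}\Lambda_J$.

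On the support of $\bigotimes_i\mathsf K_{j_i}(z_i)$ we have $W\le2L\sum_ij_i^2|z_i|^\a$. The absolute values of the coefficients of $\mathsf E$ and $\mathsf F$ sum to at most $\beta$ and $2$, respectively. With the weight $j^2$ both sums are at most $1+C_0m$. Hence $\int Wd|\Lambda_J|\le CL^22^L\beta^{\#J-1}$. Summing over $J$ gives
$$
\int W\,d|\Xi_1|\le CL^24^Le^{-5L}\le Ce^{-2L},
$$
and (\ref{Xi}) follows from (\ref{L}).

If $d=0$, then $k>n/(12m)$. We take $L=n$, $\widetilde\omega=\omega$ and $\Xi_1=0$. Relations (\ref{L}) and (\ref{Xi}) remain true, and $\widetilde\lambda$ has zero $k$-marginals because $k\le L-1$.

\smallskip
\emph{Step 3: the two measures.} Let $\Xi=\Xi_1+\int\widetilde\Pi_t\,\rho(t)dt$, with Jordan decomposition $\Xi^+-\Xi^-$. Put
$$
\nu=\widetilde\Pi_0+\Xi^+,\qquad \nu'=\tfrac12\big(\widetilde\Pi_\e+\widetilde\Pi_{-\e}\big)+\Xi^- .
$$
Then $\nu'-\nu=\widetilde\lambda-\Xi_1$, so the $k$-marginals agree. By (\ref{moment})--(\ref{Xi}),
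$$
\int|s|^\a d\nu\le C\e^2,\qquad \int|s|^\a d\nu'\ge\e^\a/2,\qquad \int\sum_i|x_i|^\a d\nu\le Ck^2/n .
$$
Apply (\ref{reduce}) with $V=C'k^2/n$, where $C'=C'(\a)$ is large. Since $n/V=\Delta^\a/C'$, this proves (ii). \halmos

We can now say exactly which growth exponents are compatible with the same marginals. For $0<\kappa<1$ we have $\Delta(n,n^\kappa)=n^{H_\kappa}$, where
$$
H_\kappa=\begin{cases}1/\a+(1-2\kappa)(1-1/\a)_+, & \kappa\le1/2,\\ 2(1-\kappa)/\a, & \kappa\ge1/2 .\end{cases}
$$

\begin{cor}\label{region}
Let $0<\kappa<1$ and $0<H<H'$. There exist $k_n=n^{\kappa+o(1)}$ and, for each large $n$, a $k_n$-pair with $\|S_n\|_\a=n^{H+o(1)}$ and $\|S_n'\|_\a=n^{H'+o(1)}$ if and only if
$$
H_\kappa-H'\ge\begin{cases}0, & \kappa\le1/2,\\ \frac\a2(H_\kappa-H), & \kappa>1/2 .\end{cases}
$$
\end{cor}

{\it Proof of Corollary \ref{region}.} Suppose that such pairs exist. If $H'>H_\kappa$, then (\ref{ineq}) gives $H'\le\max(H,H_\kappa)$, a contradiction. So $H'\le H_\kappa$. If $\kappa>1/2$, the exponential in (\ref{ineq}) is smaller than every power of $n$, and we get $2(H'-H_\kappa)\le\a(H-H_\kappa)$.

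Conversely, the condition implies $H<H_\kappa$, so $H\in\HH$. For $\kappa\le1/2$ use Theorem \ref{lower}(i) with $k_n=[cn^\kappa]$. For $\kappa>1/2$ use part (ii) with $k_n=[n^\kappa]$ and $\e=n^{-\a(H_\kappa-H)/2}$. In both cases $\|S_n\|_\a\le n^{H+o(1)}$ and $\|S_n'\|_\a\ge n^{H'-o(1)}$. Multiply both sequences by $\min(1,n^{H'}/\|S_n'\|_\a)$, add to each an independent copy of the increments of $Y_H$, and divide by $2^{1/\a}$. The resulting pair has the required exponents. \halmos

The pairs just constructed satisfy the hypothesis of Corollary \ref{horizon} with $b=2^{-1/\a}$ and $\delta=H-1/\a$. It follows that the exponent of $k$ in that corollary cannot be increased when $\a>1$ or $\delta<0$.

\section{Extensions and open problems}

1) The ambiguity in Theorem \ref{main} occurs near every stationary $S\a S$ sequence $X$. With independent summands and any $\e>0$, the sequences $X+\e X^0$ and $X+\e X^H$ have the same $k$-marginals. The first perturbation changes $\|S_n\|_\a^\a$ by a bounded amount. The second adds a term of order $n^{\a H}L_H(n)^\a$.

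\medskip
2) The sequences of Theorem \ref{main} are mixtures of moving averages with infinitely many filters. The theorem makes no statement about narrower classes, such as linear processes with a single filter or associated sequences. It shows that some structural assumption is necessary in any theorem which derives the memory exponent of a stable sequence from its $\a$-covariances alone.

\medskip
3) For $k\gg\sqrt n$, inequality (\ref{ineq}) shows that $\sigma=0$ forces $\sigma'\le Ce^{-ck^2/n}$, in contrast with Theorem \ref{lower}(i). We have not proved that this exponential rate is optimal. Also, sharpness in Section 4 refers to one time $n$. A better bound might hold if upper estimates of $\|S_j\|_\a$ are assumed for all $j\le n$.

\begin{thebibliography}{99}
\small
\bibitem{BBC} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, {\it J. ACM} 48 (2001), 778--797.
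\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, {\it Proc. CRYPTO} 2016.
\bibitem{BP} R. C. Bradley and A. R. Pruss, A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem, {\it Stochastic Process. Appl.} 119 (2009), 3300--3318.
\bibitem{DJ} A. R. Dabrowski and A. Jakubowski, Stable limits for associated random variables, {\it Ann. Probab.} 22 (1994), 1--16.
\bibitem{DP1} J. Damarackas and V. Paulauskas, Asymptotic of spectral covariance for linear random fields with infinite variance, arXiv:1601.03911.
\bibitem{DP2} J. Damarackas and V. Paulauskas, Spectral covariance and limit theorems for random fields with infinite variance, {\it J. Multivariate Anal.} 153 (2017), 156--175.
\bibitem{H} S. Heinrich, Quantum summation with an application to integration, {\it J. Complexity} 18 (2002), 1--50.
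\bibitem{HN} S. Heinrich and E. Novak, On a problem in quantum summation, {\it J. Complexity} 19 (2003), 1--18.
\bibitem{J} S. Janson, Some pairwise independent sequences for which the central limit theorem fails, {\it Stochastics} 23 (1988), 439--448.
\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky, Inclusion-exclusion: exact and approximate, {\it Combinatorica} 16 (1996), 465--477.
\bibitem{KO} R. Kothari and R. O'Donnell, Mean estimation when you have the source code; or, quantum Monte Carlo methods, {\it Proc. SODA} 2023.
\bibitem{LN} N. Linial and N. Nisan, Approximate inclusion-exclusion, {\it Combinatorica} 10 (1990), 349--365.
\bibitem{MORS} V. Makogin, M. Oesting, A. Rapp and E. Spodarev, Long range dependence for stable random processes, arXiv:1908.11187.
\bibitem{Mar} G. Maruyama, Infinitely divisible processes, {\it Theory Probab. Appl.} 15 (1970), 1--22.
\bibitem{P} V. Paulauskas, On $\a$-covariance, long, short and negative memories for sequences of random variables with infinite variance, arXiv:1311.0606.
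\bibitem{RZ} J. Rosi\'nski and T. \.Zak, Simple conditions for mixing of infinitely divisible processes, {\it Stochastic Process. Appl.} 61 (1996), 277--288.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, {\it Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{Sh} A. A. Sherstov, Strong direct product theorems for quantum communication and query complexity, {\it SIAM J. Comput.} 41 (2012), 1122--1165.
\bibitem{Si} G. Simons, An unexpected expectation, {\it Ann. Probab.} 5 (1977), 157--158.
\bibitem{Sp} R. \v Spalek, A dual polynomial for OR, arXiv:0803.4516.
\bibitem{T} S. Takenaka, Integral-geometric construction of self-similar stable processes, {\it Nagoya Math. J.} 123 (1991), 1--12.
\bibitem{W} M. Whitmeyer, What to expect when you're expecting, arXiv:2606.30400.
\end{thebibliography}

\end{document}
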